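# Limits of Informative Rating Systems: Optimal Learning Rates with Inattentive Raters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Johari judge a rating system by the exponential rate at which it learns the ranking of sellers, and they raise this rate by changing the wording and scores of the rating levels. Their experiment also suggests that some raters answer without reading. We ask how far any design can go when a known fraction $\varepsilon$ of ratings is uniformly random. We use their model, with $M$ quality types, $L$ levels and equal match rates, and optimize over every stochastically ordered behavior of the attentive raters.

First, for fixed $L\ge3$ and $0<\varepsilon<1$, the best rate is $(c+o(1))/M^2$, and we give a formula for $c$ for four classes of aggregation rules. As $L$ grows, $c$ stays bounded for averages of equally spaced scores. It has order $\log^2L$ for averages of optimal scores, $L^2$ for rules under which a better rating never hurts, and $L^3$ for arbitrary rules.

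Second, we determine all four rates up to absolute constants whenever $0<\varepsilon\le1/2$ and $M\ge2L/\sqrt\varepsilon$. Third, if the platform can choose where inattentive answers fall, we find the exact optimum over monotone rules when $M-1$ is a multiple of $L-1$.

## 1 Introduction

A platform that collects ratings decides what to ask and how to combine the answers. Garg and Johari (2018) study both decisions. They assign a score to each answer, rank sellers by average score, and compute the large deviations rate at which the ranking error vanishes. They then search over a list of scales and over random score vectors. This finds a good design on the list, but it does not say how much better another design could be.

An appendix of their paper points to an obstacle. When six answer choices were shown in random order, the first one displayed was selected 25.2% of the time. One explanation they offer is that up to 10–13% of raters do not read the choices. Under a random order, such raters give uniformly random ratings, whatever the wording.

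We find the limits of rating system design in the presence of these raters. The platform may induce any stochastically ordered behavior in the attentive raters, so our upper bounds cover every wording allowed by the model. Throughout, sellers are rated equally often and the inattentive fraction $\varepsilon$ is known. Our contributions are as follows.

**The value of a rating level depends on the aggregation rule.** With uniform noise and $L\ge3$, we compute the limit of $M^2$ times the optimal rate as $M\to\infty$. For fixed $\varepsilon\in(0,1)$ and large $L$, this limit behaves as follows.

| Aggregation rule | $\lim_M M^2\cdot(\text{optimal rate})$ |
|---|---|
| Average of equally spaced scores | $\Theta(1)$ |
| Average of optimal scores | $\sim\frac{1-\varepsilon}{4\varepsilon}\log^2L$ |
| Any monotone rule | $\Theta(L^2)$ |
| Any rule | $\sim\frac{(1-\varepsilon)^2}{2\varepsilon}L^3$ |

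The second row is the ceiling for Garg and Johari's design problem. The third is attained by a simple rule that adds up clipped functions of the cumulative rating frequencies.

**Matching bounds for finitely many types.** For $0<\varepsilon\le1/2$ and $M\ge2L/\sqrt\varepsilon$, we determine all four rates up to constants that depend on none of $M$, $L$ and $\varepsilon$.

**An exact optimum when the display order is a design choice.** Suppose inattentive raters pick the first choice displayed, and $L-1$ divides $M-1$. Then listing the lowest level first and using steeply increasing scores lets an average approach the best rate of any monotone rule of the ratings under any display order.

Section 2 discusses related work, Section 3 gives the model, and Section 4 states the results. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Related literature

### 2.1 Design of rating systems

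The model and objective are those of Garg and Johari (2018), who build on Glynn and Juneja (2004). The closest optimality result is in Garg and Johari (2019). They find the best *binary* scale without inattentive raters by equalizing the rates of adjacent types, and they note that the multi-level problem is much harder. The case $L=2$, $\varepsilon=0$ of our Theorem 3(b) follows from their work.

Shan, Sun and Wang (2026) improve on a single binary scale by showing different scales to different raters. We keep one scale for everyone. Kagrecha et al. (2025) find empirically, for a different prediction task, that the advantage of sophisticated aggregation over averaging grows with the number of levels. Theorem 1 proves a statement of this kind for ranking. Acemoglu et al. (2022) study learning speed when buyers select into reviewing. We know of no earlier determination of the optimal rate with inattentive raters.

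### 2.2 Noise models and techniques

Mixing ordinal responses with a uniform law is a standard model (D'Elia and Piccolo, 2005). Several of our tools are also borrowed. Counting distinguishable laws by arc length on the sphere follows Wootters (1981). Clipping and least favorable pairs come from robust testing (Huber, 1965), and concave majorants from order-restricted inference (Robertson, Wright and Dykstra, 1988). Lengthening a signal curve by winding it goes back to Shannon (1949).

In work on private summation, Balle et al. (2019) analyze randomized rounding with uniform noise. Their variance trade-off is the one behind our construction for equally spaced scores. Balle et al. (2020) split a number into digits of unequal precision, as our Lemma 5 does.

## 3 A framework with inattentive raters

**Sellers.** There are $M\ge2$ equally likely types $0<1<\dots<M-1$. At time $k$, each seller has $k$ independent ratings. This is the match function $g\equiv1$ used in Garg and Johari's application.

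**Ratings.** The levels are $Y=\{0,\dots,L-1\}$, with $L\ge2$. For a law $p$ on $Y$, let $R_y(p)=\sum_{y'\ge y}p(y')$. Write $p\preceq p'$ if $R_y(p)\le R_y(p')$ for all $y$.

A *scale* is a sequence $\rho_0\preceq\dots\preceq\rho_{M-1}$, where $\rho_i$ is the law of an attentive rating of type $i$. An inattentive rating has law $\nu$, so an observed rating has law
$$p_i=(1-\varepsilon)\rho_i+\varepsilon\nu .$$
Except in Theorem 3, $\nu$ is uniform and $\varepsilon>0$. Garg and Johari require strict inequalities in a scale. With uniform noise this changes no optimal rate, because mixing in a small weight of a strict scale multiplies each $p_i(y)$ by $1+o(1)$.

**Aggregation.** A *rule* is a sequence of functions $S_k:Y^k\to\mathbb R$. It may depend on the scale, $\varepsilon$ and $\nu$. We consider four nested classes:

- $\mathrm{eq}$: the average of the ratings.
- $\mathrm{avg}$: the average of scores $\phi(y)$, for any nondecreasing $\phi$.
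- $\mathrm{mon}$: all rules that are nondecreasing in each rating.
- $\mathrm{any}$: all rules.

**Platform objective.** Let $X_i\sim p_i^{\otimes k}$ be independent. The Kendall objective and its learning rate are
$$W_k=\binom M2^{-1}\sum_{i<j}\mathbb E\,\mathrm{sgn}\big(S_k(X_j)-S_k(X_i)\big),\qquad r=\liminf_{k\to\infty}-\frac1k\log(1-W_k).$$
For a class $\mathcal C$, let $r_{\mathcal C}$ be the supremum of $r$ over all scales and all rules in $\mathcal C$.

We write $\alpha(u)=\arcsin\sqrt u$ and $\Psi(a)=-2\log\cos a$, with $\Psi(a)=\infty$ for $a\ge\pi/2$. Note that $\Psi(a)\sim a^2$ as $a\to0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

## 4 Optimal learning rates

### 4.1 Exact limits with many types

Each class has a length, which measures how far apart it can spread the types.

For nonconstant scores, center $\phi$ so that $\mathbb E_\nu\phi=0$, and let $s^2=\mathbb E_\nu\phi^2$. For $\mu\in[\phi(y-1),\phi(y)]$, define
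$$\sigma^2(\mu)=(1-\varepsilon)\big(\mu-\phi(y-1)\big)\big(\phi(y)-\mu\big)+\varepsilon s^2+\varepsilon(1-\varepsilon)\mu^2, \tag{1}$$
and set
$$\ell(\phi)=\int_{\phi(0)}^{\phi(L-1)}\frac{(1-\varepsilon)\,d\mu}{2\sigma(\mu)} .$$
Let $\ell_{\rm eq}$ be the value for equally spaced scores, and let $\ell_{\rm avg}=\sup_\phi\ell(\phi)$. With $\eta=\varepsilon/L$, let
$$\ell_{\rm mon}=\sum_{y=1}^{L-1}\Big[\alpha\big(1-\varepsilon+\varepsilon R_y(\nu)\big)-\alpha\big(\varepsilon R_y(\nu)\big)\Big],$$
$$\ell_{\rm any}=\frac{(L-3)(1-\varepsilon)}{\sqrt{2\eta}}+\int_0^{1-\varepsilon}\sqrt{\frac1\eta+\frac1{\eta+u}}\;du .$$

**Theorem 1.** *Let $\nu$ be uniform, $L\ge3$ and $0<\varepsilon<1$. For each of the four classes,*
$$\lim_{M\to\infty}M^2r_{\mathcal C}=\ell_{\mathcal C}^2 .$$
*Let $\kappa=\sqrt{(1-\varepsilon)/\varepsilon}$. Then $\ell_{\rm avg}\le\kappa\operatorname{arsinh}\sqrt{(1-\varepsilon)L/2}$. As $L\to\infty$ with $\varepsilon$ fixed,*
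$$\ell_{\rm eq}\to\kappa\operatorname{arsinh}\sqrt{3(1-\varepsilon)},\qquad \ell_{\rm avg}\sim\frac\kappa2\log L,$$
$$\ell_{\rm mon}\sim L\Big(\frac\pi2-2\int_0^1\alpha(\varepsilon u)\,du\Big),\qquad \ell_{\rm any}\sim\frac{1-\varepsilon}{\sqrt{2\varepsilon}}L^{3/2}.$$
*The scores $\phi(y)=(L-y)^{-1/2}-(y+1)^{-1/2}$ satisfy $\ell(\phi)\sim\ell_{\rm avg}$.*

Equation (1) explains the logarithm. Its last term forces mean scores beyond $s$ to be spaced geometrically, and no score can exceed $s\sqrt L$. A monotone rule avoids this by examining one threshold at a time. An arbitrary rule can also use the fact that each single level receives only $\varepsilon/L$ of noise.

### 4.2 Finitely many types

**Theorem 2.** *Let $\nu$ be uniform, $L\ge2$, $0<\varepsilon\le1/2$ and $M\ge2L/\sqrt\varepsilon$. Put $\gamma=1/(1-2^{1-L})$. Then*
$$r_{\rm eq}\asymp\frac{\min\{L^2,1/\varepsilon\}}{M^2},\qquad r_{\rm avg}\asymp\frac{\log^2(1+L\sqrt\varepsilon)}{\varepsilon M^2},$$
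$$r_{\rm mon}\asymp\frac{L^2}{M^2},\qquad r_{\rm any}\asymp\min\Big\{\frac{L^3}{\varepsilon M^2},\ \Big(\frac LM\Big)^{\gamma}\Big\}.$$
*All four upper bounds, and the lower bounds for $r_{\rm mon}$ and $r_{\rm any}$, need only $M\ge2L$.*

In this range, the ordinary average gains at most a constant factor from having more than $1/\sqrt\varepsilon$ levels. The second term in $r_{\rm any}$ is a limit imposed by stochastic ordering alone. It determines how many types are needed before the cubic law applies.

### 4.3 Monotone rules and the order of the answer choices

If inattentive raters select the first choice displayed, the platform controls $\nu$. The next result allows any $\nu$.

**Theorem 3.** *Let $0\le\varepsilon<1$.*

*(a) For every $\nu$,*
$$\Psi\Big(\frac{\ell_{\rm mon}}{M+4L}\Big)\le r_{\rm mon}\le\Psi\Big(\frac{\ell_{\rm mon}}{M-1}\Big).$$

*(b) If $L-1$ divides $M-1$, then*
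$$\sup_\nu r_{\rm mon}=\sup_\nu r_{\rm avg}=\Psi\Big(\frac{L-1}{M-1}\arccos\sqrt\varepsilon\Big).$$
*This value is approached with $\nu$ concentrated on level $0$ and scores $\phi(y)=A^y$, as $A\to\infty$. If $\varepsilon=0$, equally spaced scores attain it.*

*(c) If the $\rho_i$ have full support and each ratio $\rho_{i+1}(y)/\rho_i(y)$ is nondecreasing in $y$, then every rule has $r\le\Psi\big(\frac\pi2\cdot\frac{L-1}{M-1}\big)$.*

### 4.4 Application to a six-level scale

Take $L=6$ and $\varepsilon=0.1$, values suggested by Garg and Johari's randomized-order treatment. Evaluating Theorem 1 gives:

| Class | eq | avg | mon | any |
|---|---|---|---|---|
| $\lim M^2r_{\mathcal C}$ | 8.6 | at most 14.6 | 32.1 | 484 |

Already at six levels, the best monotone design learns more than twice as fast as any average on any scale, once there are many types. With a fixed display order, Theorem 3(b) gives $39.0$. These figures describe optimal scales, not the scales measured in the experiment.

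## 5 Conclusion and discussion

With uniformly random answers and many types, optimizing the wording and the scores yields only a squared-logarithmic return on additional levels. Replacing the average by another monotone rule restores a quadratic return.

### 5.1 Limitations

**Inducing a scale.** Our upper bounds hold for every wording, but we do not claim that some wording induces the matching constructions. The designs for arbitrary rules are intricate and can penalize a seller for a better rating. By Theorem 3(c), their advantage in order disappears under monotone likelihood ratios.

**What the platform observes.** Our rules see only the ratings. If inattentive raters always select the first choice and the display order is logged, the platform could use the log to filter their answers. Our bounds do not cover that option.

### 5.2 Future work

We leave open unequal match rates and an inattentive fraction that varies across sellers. We also do not determine the rates of averages when $M<2L/\sqrt\varepsilon$.

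## References

- Acemoglu, D., Makhdoumi, A., Malekian, A., and Ozdaglar, A. (2022). Learning from reviews: The selection effect and the speed of learning. *Econometrica* 90.
- Balle, B., Bell, J., Gascón, A., and Nissim, K. (2019). The privacy blanket of the shuffle model. *CRYPTO*.
- Balle, B., Bell, J., Gascón, A., and Nissim, K. (2020). Private summation in the multi-message shuffle model. *ACM CCS*.
- Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23.
- D'Elia, A. and Piccolo, D. (2005). A mixture model for preferences data analysis. *Comput. Statist. Data Anal.* 49.
- Garg, N. and Johari, R. (2018). Designing informative rating systems: Evidence from an online labor market. arXiv:1810.13028.
- Garg, N. and Johari, R. (2019). Designing optimal binary rating systems. *AISTATS*. arXiv:1806.06908.
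- Glynn, P. and Juneja, S. (2004). A large deviations perspective on ordinal optimization. *Winter Simulation Conference*.
- Huber, P. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.
- Kagrecha, A., Marklund, H., Manakul, P., Zeckhauser, R., and Van Roy, B. (2025). Granular feedback merits sophisticated aggregation. arXiv:2507.12041.
- Robertson, T., Wright, F., and Dykstra, R. (1988). *Order Restricted Statistical Inference*. Wiley.
- Shan, L., Sun, A., and Wang, J. (2026). Two is better than one: Optimizing binary rating scales for online platforms. arXiv:2611.23626.
- Shannon, C. (1949). Communication in the presence of noise. *Proc. IRE* 37.
- Wootters, W. (1981). Statistical distance and Hilbert space. *Phys. Rev. D* 23.

## Appendix: Proofs

We prove Theorem 3 first, since the other two use it.

### A.1 Pairwise rates

For a given rule, let
$$r(p,p')=\liminf_k-\tfrac1k\log\Pr\big(S_k(X)\ge S_k(X')\big),$$
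where $X\sim p^{\otimes k}$ and $X'\sim p'^{\otimes k}$ are independent. The quantity $1-\mathbb E\,\mathrm{sgn}(S_k(X')-S_k(X))$ lies between this probability and twice it. Hence $r=\min_{i<j}r(p_i,p_j)$.

For a monotone rule, coupling shows that $r(p,p')\le r(p,p'')$ whenever $p'\preceq p''$. So for monotone rules only adjacent types matter.

Let $\angle(p,p')$ be the angle between the unit vectors $\sqrt p$ and $\sqrt{p'}$, and let $H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Then
$$\cos\angle(p,p')=\sum_y\sqrt{p(y)p'(y)}=1-H^2/2.$$
The angle is at most the length of any curve joining the two vectors on the unit sphere. By concavity, mixing both laws with $\nu$ does not increase it. We also use $a^2\le\Psi(a)$ and $\min\{1,\Psi(a)\}\le2a^2$.

**Lemma 1.**

*(i) Every rule has $r(p,p')\le\Psi(\angle(p,p'))$.*

*(ii) For every scale, some rule has $r\ge\frac12\min_{i\ne j}H(p_i,p_j)^2$.*

*(iii) An average has $r(p,p')=-\log\inf_{z\ge0}\mathbb E_pe^{z\phi}\,\mathbb E_{p'}e^{-z\phi}$.*

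*(iv) For Bernoulli laws with means $u\le u'$, both the rate in (iii) and $\min_{a\ge a'}\{\mathrm{KL}(a\|u)+\mathrm{KL}(a'\|u')\}$ equal $\Psi(\alpha(u')-\alpha(u))$. Also $\mathrm{KL}(a\|u)\ge\Psi(|\alpha(a)-\alpha(u)|)$.*

**Proof.** For (i), assume the angle is below $\pi/2$ and let $q^*\propto\sqrt{pp'}$. For every law $q$,
$$\mathrm{KL}(q\|p)+\mathrm{KL}(q\|p')=\Psi(\angle(p,p'))+2\,\mathrm{KL}(q\|q^*). \tag{2}$$
If both samples are drawn from $q^*$, the event $S_k(X)\ge S_k(X')$ has probability at least $1/2$. By the law of large numbers, the log likelihood ratio against the true laws is $k\Psi(\angle(p,p'))+o(k)$ with probability tending to one. Changing measure gives (i).

For (ii), score each seller by a maximum likelihood type. Type $j$ is at least as likely as the true type $i$ with probability at most $\cos^k\angle(p_i,p_j)\le e^{-kH^2/2}$.

Part (iii) is the theorem of Chernoff (1952): for independent copies of a finitely supported variable $D$, we have $\Pr(D_1+\dots+D_k\le0)^{1/k}\to\inf_{z\ge0}\mathbb Ee^{-zD}$. It is the dual form of Garg and Johari's rate.

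In (iv), the product in (iii) is
$$uu'+(1-u)(1-u')+u(1-u')e^z+(1-u)u'e^{-z}.$$
Its infimum is $\big(\sqrt{uu'}+\sqrt{(1-u)(1-u')}\big)^2=\cos^2(\alpha(u')-\alpha(u))$. By convexity the constrained minimum is attained with $a=a'$, where (2) evaluates it. The last claim is (2) with $q=p$. $\square$

For $1\le y\le L-1$, *edge $y$* is the set of laws supported on $\{y-1,y\}$. Together the edges form a stochastically increasing path. An *edge scale* has every $\rho_i$ on this path.

### A.2 Monotone rules

Let $\Phi(p)=\sum_{y=1}^{L-1}\alpha(R_y(p))$.

**Lemma 2.** *If $p\preceq p'$, some $p''\succeq p'$ satisfies $\angle(p,p'')\le\Phi(p')-\Phi(p)$. If both laws have full support and $p'/p$ is nondecreasing, one can take $p''=p'$.*

**Proof.** We start with the second claim. Write $h=\log(p'/p)=h(0)+\sum_yw_yI_y$, where $I_y$ indicates a rating of at least $y$ and $w_y\ge0$. Let $q_t\propto pe^{th}$ for $t\in[0,1]$. Taking moments under $q_t$,
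$$\Big\|\frac d{dt}\sqrt{q_t}\Big\|_2=\frac{\mathrm{sd}(h)}2,\qquad \frac d{dt}\Phi(q_t)=\sum_y\frac{\mathrm{Cov}(h,I_y)}{2\,\mathrm{sd}(I_y)} .$$
The $I_y$ are nonnegatively correlated, so $\mathrm{Cov}(h,I_y)\ge0$ and $w_y\,\mathrm{sd}(I_y)\le\mathrm{sd}(h)$. Therefore
$$\mathrm{Var}(h)=\sum_yw_y\mathrm{Cov}(h,I_y)\le\mathrm{sd}(h)\sum_y\frac{\mathrm{Cov}(h,I_y)}{\mathrm{sd}(I_y)} .$$
So the speed of $\sqrt{q_t}$ is at most $\frac d{dt}\Phi(q_t)$. Integrating proves the second claim.

For the first claim we may assume full support, by mixing both laws with the uniform law and using compactness. Let $G$ be the least concave majorant of the points $(R_y(p),R_y(p'))$, $0\le y\le L$. Define $p''$ by $R_y(p'')=G(R_y(p))$, so that $p''\succeq p'$.

The vertices of $G$ cut $Y$ into consecutive blocks. On a block $B$, the ratio $p''/p$ is the constant $p'(B)/p(B)$, and by concavity these constants increase from block to block. Thus $\angle(p,p'')$ equals the angle between the laws that $p$ and $p'$ induce on the blocks, and the second claim applies to those laws. It bounds the angle by the terms of $\Phi(p')-\Phi(p)$ at block boundaries. The remaining terms are nonnegative. $\square$

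**Proof of Theorem 3.** Put $a_y=\alpha(\varepsilon R_y(\nu))$ and $b_y=\alpha(1-\varepsilon+\varepsilon R_y(\nu))$. For every type, $\alpha(R_y(p_i))\in[a_y,b_y]$.

*(a), upper bound.* Some adjacent pair has $\Phi(p_{i+1})-\Phi(p_i)\le\ell_{\rm mon}/(M-1)$. With $p''$ from Lemma 2, Lemma 1(i) gives
$$r\le r(p_i,p_{i+1})\le r(p_i,p'')\le\Psi\big(\ell_{\rm mon}/(M-1)\big).$$

*(a), lower bound.* Let $\delta=\ell_{\rm mon}/(M+4L)$. On edge $y$, place types at which $\alpha(R_y(p))$ equals $a_y+2\delta,\ a_y+3\delta,\dots$, going no higher than $b_y-2\delta$. This gives at least $\sum_y((b_y-a_y)/\delta-4)\ge M$ types, and we keep $M$ of them.

Let $\hat R_y$ be the fraction of a seller's ratings that are at least $y$. Use the monotone rule
$$S=\sum_{y:\ b_y-a_y\ge4\delta}\min\Big\{b_y-\delta,\ \max\big\{a_y+\delta,\ \alpha(\hat R_y)\big\}\Big\}.$$
By the binomial Chernoff bound and Lemma 1(iv), every $\alpha(\hat R_y)$ is at distance less than $\delta$ from its true value, except with probability at most $2Le^{-k\Psi(\delta)}$.

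On that event, consider a seller on edge $y$. The terms before $y$ are at their maxima, the terms after $y$ are at their minima, and term $y$ is strictly between its limits. So sellers on different edges are ranked correctly. Sellers on the same edge are ranked by $\hat R_y$, which has rate at least $\Psi(\delta)$ by Lemma 1(iv).

*(b).* Write $b_y-a_y=\pi/2-x-x'$, where $x=\alpha(\varepsilon R_y(\nu))$ and $x'=\alpha(\varepsilon-\varepsilon R_y(\nu))$. We have $x+x'\le\pi/2$ and
$$\sin^2(x+x')=\sin^2x+\sin^2x'+2\sin x\sin x'\cos(x+x')\ge\varepsilon .$$
Hence $b_y-a_y\le\arccos\sqrt\varepsilon$, and (a) gives the upper bound.

Now concentrate $\nu$ on level $0$, so that $[a_y,b_y]=[0,\arccos\sqrt\varepsilon]$. Divide each edge into $(M-1)/(L-1)$ equal steps in $\alpha(R_y(p))$. Consecutive edges share an endpoint, so there are $M$ types.

Adjacent types lie on a common edge $y$, and their ratings lie in $\{0,y-1,y\}$. On this set, $\phi/A^y\to I_y$ as $A\to\infty$. The rate in Lemma 1(iii) is invariant under rescaling $\phi$ and is a supremum of continuous functions of $\phi$. So its lower limit is at least the Bernoulli rate of Lemma 1(iv), which is the claimed value. If $\varepsilon=0$, only levels $y-1$ and $y$ occur, and any strictly increasing scores give that rate.

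*(c).* Some adjacent pair has $\Phi(\rho_{i+1})-\Phi(\rho_i)\le\frac\pi2\cdot\frac{L-1}{M-1}$. By Lemma 2 this bounds $\angle(\rho_i,\rho_{i+1})$, and hence $\angle(p_i,p_{i+1})$. Apply Lemma 1(i). $\square$

### A.3 Exact limits

From now on $\nu$ is uniform. For given scores, let $\mu_i=\mathbb E_{\rho_i}\phi$.

**Lemma 3.** *For an average, replacing a scale by an edge scale with the same means $\mu_i$ does not lower the rate.*

**Proof.** Let $f$ be convex and suppose $\phi(y-1)<\mu_i<\phi(y)$. The line through the values of $f$ at these two scores lies on or below $f$ at every score. So the law on edge $y$ minimizes $\mathbb Ef(\phi)$ among laws with mean $\mu_i$. If $\mu_i$ is itself a score, Jensen's inequality gives the same conclusion. Apply this with $f(x)=e^{\pm zx}$ in Lemma 1(iii). $\square$

On an edge scale with centered scores, the score of one observed rating has mean $(1-\varepsilon)\mu_i$ and variance $\sigma^2(\mu_i)$.

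**Proof of Theorem 1.** For monotone rules, the limit follows from Theorem 3(a). The asymptotic formula for $\ell_{\rm mon}$ is a Riemann sum.

*Averages.* By Lemma 3 we may use edge scales. Normalize $\phi$ to have range $1$. Then $\varepsilon/(2L)\le\sigma^2\le1$, and $\sigma^2$ is $2$-Lipschitz. For types with means $\mu$ and $\mu+h$, and $0\le z\le1$, the logarithm of the product in Lemma 1(iii) is
$$-z(1-\varepsilon)h+z^2\big(\sigma^2(\mu)+O(h)\big)+O(z^3).$$
Here and below the constants depend only on $L$ and $\varepsilon$. The logarithm is convex in $z$, so for small $h$ its minimizer is $O(h)$. The pair's rate is therefore
$$(1+O(h))\frac{(1-\varepsilon)^2h^2}{4\sigma^2(\mu)}=(1+O(h))\Big(\int_\mu^{\mu+h}\frac{1-\varepsilon}{2\sigma}\Big)^2 .$$
For some adjacent pair the integral is at most $\ell(\phi)/(M-1)$, which forces $h=O(1/M)$. Conversely, all the integrals can be made equal to this value. So $M^2$ times the best rate for $\phi$ tends to $\ell(\phi)^2$, uniformly in $\phi$. This proves the limits for eq and avg.

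Dropping the first term of (1) and integrating gives
$$\ell(\phi)\le\frac\kappa2\Big[\operatorname{arsinh}\frac{\sqrt{1-\varepsilon}\,|\phi(0)|}s+\operatorname{arsinh}\frac{\sqrt{1-\varepsilon}\,\phi(L-1)}s\Big]. \tag{3}$$
We have $\phi(0)^2+\phi(L-1)^2\le Ls^2$, and $\operatorname{arsinh}\sqrt x$ is increasing and concave. This yields the stated bound on $\ell_{\rm avg}$, which is $\frac\kappa2\log L+O_\varepsilon(1)$.

For equally spaced scores, the dropped term is $o(s^2)$ as $L\to\infty$, so (3) is asymptotically an equality. Also $|\phi(0)|/s=\phi(L-1)/s\to\sqrt3$. This gives the limit of $\ell_{\rm eq}$.

The scores displayed in the theorem are centered and have $s^2\le2(1+\log L)/L$. Consider the levels with $\log L\le L-y\le L/\log^2L$. Uniformly there, $\phi(y)\sim(L-y)^{-1/2}$, $s=o(\phi(y))$, and the ratio of consecutive scores tends to $1$. Hence $\sigma^2(\mu)\sim\varepsilon(1-\varepsilon)\mu^2$, and this range contributes $(1-o(1))\frac\kappa4\log L$ to $\ell(\phi)$. The mirror range contributes the same.

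*Arbitrary rules, upper bound.* Join consecutive $p_i$ by line segments. Along the resulting path, each $u_y=R_y(p)-\varepsilon R_y(\nu)$ is nondecreasing and lies in $[0,1-\varepsilon]$. By the triangle inequality,
$$\Big\|\frac d{dt}\sqrt p\Big\|_2\le\frac12\sum_{y=1}^{L-1}\dot u_y\sqrt{\frac1{p(y-1)}+\frac1{p(y)}} . \tag{4}$$
We have $p(0)=\eta+1-\varepsilon-u_1$ and $p(L-1)=\eta+u_{L-1}$, and every other level has $p(y)\ge\eta$. Integrating shows that the path has length at most $\ell_{\rm any}$. By Lemma 1(i), $r\le\Psi(\ell_{\rm any}/(M-1))$.

*Arbitrary rules, lower bound.* Start with all attentive mass on level $0$ and split it into $n$ equal packets. Carry each packet to level $L-1$, one level at a time, before moving the next. This is a stochastically increasing path made of $n(L-1)$ segments. On it, (4) is an equality and every middle level stays within $1/n$ of $\eta$. So its length tends to $\ell_{\rm any}$ as $n\to\infty$.

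Fix $n$ and trim the ends of each segment, leaving total length $\ell'$. The mean rating strictly increases along the path, so the trimmed segments are disjoint compact sets. Place $M$ types on them, with arc length spacing $\delta=\ell'/M$ within each segment.

Rank sellers first by the trimmed segment nearest to their empirical law. On a segment that moves mass from $y-1$ to $y$, break ties by the share of $y$'s among their ratings in $\{y-1,y\}$, taking the share to be zero if there are none.

On that segment, $m=p(y-1)+p(y)\ge2\eta$ is constant, and arc length is $\sqrt m$ times the change in $\alpha(p(y)/m)$. Fix $\xi\in(0,1)$. By Hoeffding's inequality, a seller is assigned to the correct segment and has at least $(1-\xi)mk$ ratings in $\{y-1,y\}$, except with probability $O(e^{-ck})$. Here $c>0$ does not depend on $M$.

For two sellers on one segment, condition on these counts. A binomial proportion from $k'$ trials with mean $u$ equals $a$ with probability at most $e^{-k'\mathrm{KL}(a\|u)}$. By Lemma 1(iv), the two shares are tied or misordered with probability at most
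$$(k+1)^2\exp\big(-(1-\xi)mk\,\Psi(\delta/\sqrt m)\big)\le(k+1)^2e^{-(1-\xi)k\delta^2}.$$
So $\liminf_M M^2r_{\rm any}\ge(1-\xi)\ell'^2$. Let $\xi\to0$ and $\ell'\to\ell_{\rm any}$. The asymptotic formula for $\ell_{\rm any}$ is immediate from its definition. $\square$

### A.4 Separated chains

A *chain of mass $N$* is a sequence of vectors in $\mathbb R_+^L$, each with sum $N$, along which every upper tail sum is nondecreasing. The $\ell_1$ length of a step is at most twice the total increase of the tails. So a chain has $\ell_1$ length at most $2(L-1)N$.

**Lemma 4.** *If a chain of mass $N$ has $M\ge2$ points, and $\|\sqrt x-\sqrt{x'}\|_2\ge1$ for any two of them, then $M\lesssim LN^{1/\gamma}$.*

**Proof.** Let $a_0=1$ and $a_j=2^j\,j!\,(3j)^j$. Define the absolute constant $C_0$ by $\log C_0=\sum_{j\ge0}2^{-j-1}\log a_j$, and put $K=N^{2^{1-L}}/C_0$. We show that $M\le5LN/K$.

Each step has $\ell_1$ length at least $1$, because $(\sqrt a-\sqrt b)^2\le|a-b|$. So $N\ge1/2$ and $M\le2LN$. This settles the case $K<1$.

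Assume $K\ge1$, and define $t_{j+1}=a_jKt_1\cdots t_j$ for $0\le j\le L-1$. Then $t_1\ge1$ and $t_{j+1}\ge t_j+1$. The products $Q_j=Kt_1\cdots t_j$ satisfy $Q_{j+1}=a_jQ_j^2$. Since the $a_j$ increase,
$$2^{-j}\log t_{j+1}=\log K+\sum_{i<j}2^{-i-1}\log a_i+2^{-j}\log a_j\le\log(C_0K).$$
Hence $t_1,\dots,t_L\le N$.

For a point $x$, let $s_1\le\dots\le s_L$ be the sorted entries of $\sqrt x$. Its *class* is the largest $j\in\{0,\dots,L-1\}$ such that $s_i\le t_i$ for all $i\le j$.

For class $j$, cut each $[0,t_i]$ with $i\le j$ into at most $3jt_i$ intervals of length at most $1/(2j)$. The *signature* of $x$ lists the levels that carry $s_1,\dots,s_j$, in order, and the intervals that contain these values. For a given set of $j$ levels, the number of signatures is at most
$$j!\,(3j)^j\,t_1\cdots t_j=2^{-j}t_{j+1}/K.$$
If two points share a signature, their square roots differ by at most $1/2$ in $\ell_1$ on those levels.

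Suppose $j\le L-2$. Split the chain into at most $2LN/t_{j+1}$ runs of $\ell_1$ diameter below $t_{j+1}$. Let $x$ and $x'$ be class-$j$ points in one run, and let $T$ be the set of $L-j$ levels where $\sqrt x>t_{j+1}$. On $T$ we have $|\sqrt{x_y}-\sqrt{x'_y}|<1$. Since $t_{j+1}-1\ge t_j$ for $j\ge1$, the point $x'$ has the same set $T$. Consequently
$$\sum_{y\in T}\big|\sqrt{x_y}-\sqrt{x'_y}\big|\le\frac{\|x-x'\|_1}{2t_{j+1}}<\frac12 .$$
Separation then forces different signatures. So class $j$ has at most $2^{1-j}LN/K$ points, and these classes together have at most $4LN/K$.

Finally, suppose two points of class $L-1$ share a signature. Their masses are equal, so
$$|s_L-s_L'|=\frac{\big|\sum_{i<L}(s_i^2-s_i'^2)\big|}{s_L+s_L'}\le\sum_{i<L}|s_i-s_i'|\le\frac12 .$$
Their squared distance is then at most $1/2$, a contradiction. So this class has at most $Lt_L/K\le LN/K$ points. $\square$

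**Lemma 5.** *Let $K\ge8$ be an integer, $1\le N\le K^{2^{L-1}}$ and $0\le v\le\min\{K^2,N/L\}$. There is a chain of mass $N$ with at least $LN/(96K)$ points, any two of which satisfy $\|\sqrt{x+v}-\sqrt{x'+v}\|_2^2\ge1/32$. Here $v$ is added to every coordinate.*

**Proof.** The middle levels will display the digits of a counter, driven by mass that only moves upward.

Let $n\ge0$ be least with $N\le K^{2^{n+1}}$. Then $n+2\le L$. We first use only levels $0,\dots,n+1$, and call level $n+1$ the top. Put $w=\lfloor n/2\rfloor$ and $\lambda=K/(w+1)$. For $1\le j\le n$ let
$$b_j=2K^{2^{j-1}},\qquad B_j=b_1\cdots b_j=2^jK^{2^j-1},\qquad d_j(t)=\lfloor t/B_{j-1}\rfloor\bmod b_j,$$
with $B_0=1$. The chain is indexed by the integers $0\le t\le N/(16\lambda)$.

*Construction.* A level that *displays digit $j$* holds mass $b_jd_j(t)$ for that purpose. It draws $b_j$ from a lower level at each positive multiple of $B_{j-1}$, and passes $b_j^2$ to a higher level at each positive multiple of $B_j$. By time $t$ it has drawn at most $tb_j/B_{j-1}=2^{2-j}Kt$.

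- The *fast* digits $1,\dots,w$ occupy levels $1,3,\dots,2w-1$. Each of these levels draws from the level just below it and passes to the level just above it, except that level $2w-1$ passes to the top. At each positive multiple of $B_w$ all fast digits are zero, and we shift their assignment to levels cyclically.
- Over each full cycle of $wB_w$ steps, every fast level draws and passes the same total $F\le4KB_w=2^{w+2}K^{2^w}$. Give each of the levels $2,4,\dots,2w-2$ an initial reserve $F$ for these transfers. The reserve stays in $[0,2F]$.
- The *slow* digits $w+1,\dots,n$ occupy the other $n-w$ middle levels, in addition to any reserve there. Digit $w+1$ is at level $n$, which has no reserve. Slow digits draw from level $0$ and pass to the top.
- At every step, a further mass $\lambda$ moves from level $0$ to the top.

Level $0$ holds all remaining mass. If $w=0$, there are no fast digits and $F=0$.

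*Feasibility.* For $w\ge1$ we have $K^{2^w}\ge w2^{w+5}$, so $8wF\le K^{2^{w+1}}$. Since $n\ge w+1$ and $n$ is minimal, this gives $wF\le N/8$. It also gives $2F\le b_j/2$ for $j\ge w+2$.

The reserves take $(w-1)F$ from level $0$. By time $t$, fast level $1$ has drawn at most $F+4Kt/w\le F+8\lambda t$. These two terms are absent if $w=0$. The slow digits have drawn at most $2^{2-w}Kt\le4\lambda t$. Including the direct transfers, the total is at most $wF+13\lambda t<N$. So all coordinates are nonnegative. All transfers go upward, so the sequence is a chain.

*Separation.* Let $t<t'$. Suppose first that a slow digit $j$ differs, or that $\lfloor t/B_w\rfloor=\lfloor t'/B_w\rfloor$. In the latter case some fast digit $j$ differs and is displayed on the same level at both times. Either way, some level's mass changes by at least $b_j/2$, and both its masses, with $v$ added, are at most $2b_j^2$. The square roots differ by at least $1/\sqrt{32}$.

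Otherwise $\lfloor t'/B_w\rfloor-\lfloor t/B_w\rfloor$ is a positive multiple of $B_n/B_w$. Then $t'-t\ge B_n-B_w+1\ge B_n/2$, so the top gains at least
$$\lambda B_n/2\ge K^{2^n}/2\ge\sqrt N/2.$$
Its mass plus $v$ is at most $2N$, which gives the same bound.

*Counting.* This chain has at least $N/(16\lambda)\ge(n+2)N/(48K)$ points. Concatenate $\lfloor L/(n+2)\rfloor\ge L/(2n+4)$ copies on successive disjoint blocks of levels. Points in different copies have $\ell_1$ distance $2N$. By Cauchy–Schwarz and $Lv\le N$, they satisfy $\|\sqrt{x+v}-\sqrt{x'+v}\|_2^2\ge N/2$. $\square$

### A.5 Proof of Theorem 2

Assume for now only that $M\ge2L$.

**Monotone rules.** Since $\alpha'\ge1$, we have $(L-1)/2\le\ell_{\rm mon}\le\pi(L-1)/2$. Theorem 3(a) gives $r_{\rm mon}\asymp L^2/M^2$. It also gives $r_{\rm mon}\le\Psi(\pi/4)<1$.

**Arbitrary rules.** Let $H$ be the least Hellinger distance between two of the $p_i$. If $H=0$ the rate is zero, so assume $H>0$. Some adjacent pair has $\ell_1$ distance at most $2(L-1)/(M-1)<1$. So $H^2<1$, and Lemma 1(i) gives $r\le-2\log(1-H^2/2)\le2H^2$.

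All probabilities are at least $\eta$, so the same pair gives
$$H^2\le\frac{\|p_{i+1}-p_i\|_1^2}{4\eta}\lesssim\frac{L^3}{\varepsilon M^2}.$$
Lemma 4, applied to the vectors $p_i/H^2$, gives $H^2\lesssim(L/M)^\gamma$, because $\gamma\le2$. This proves the upper bound.

For the lower bound, put
$$J=\frac{96M}L,\qquad K=\Big\lceil\max\Big\{8,\ J^{\gamma-1},\ \frac{2\varepsilon J}L\Big\}\Big\rceil,\qquad N=JK,\qquad v=\frac{\varepsilon N}{(1-\varepsilon)L}.$$
Since $\gamma-1=1/(2^{L-1}-1)$, the hypotheses of Lemma 5 hold, and it supplies $M$ points $x$. Use the scale $\rho=x/N$, for which $p=(1-\varepsilon)(x+v)/N$. Then $H^2\ge1/(64N)$. Also $N\lesssim\max\{J^\gamma,\varepsilon J^2/L\}$. Lemma 1(ii) completes this case.

**Averages, upper bounds.** If $L\sqrt\varepsilon\le1$, both bounds follow from the monotone bound. So assume $L\sqrt\varepsilon>1$. Center the scores and, by Lemma 3, use an edge scale. We claim:
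$$\text{if two types differ by at most } u \text{ in }\operatorname{arsinh}(\mu_i/s),\text{ then } r\le16u^2/\varepsilon. \tag{5}$$

Since $r<1$, we may assume $u^2\le\varepsilon/16$. Call the two means $\mu$ and $\mu+h$. Then
$$0\le h\le(e^u-1)\sqrt{s^2+\mu^2}\le2u\sqrt{s^2+\mu^2}.$$
Let $D$ be the score of one rating of the higher type minus the score of an independent rating of the lower type. Put $V=\mathbb E\min\{D,0\}^2$. The inequality $e^{-x}\ge1-x+\frac12\min\{x,0\}^2$ gives
$$\inf_{z\ge0}\mathbb Ee^{-zD}\ge1-\frac{(1-\varepsilon)^2h^2}{2V}.$$
To bound $V$, keep only the events on which exactly one of the two raters is inattentive. Let $Z$ be the score of a uniform rating. Jensen's inequality gives
$$V\ge\varepsilon(1-\varepsilon)\,\mathbb E\big[(\mu-Z)_+^2+(Z-\mu-h)_+^2\big]\ge\varepsilon(1-\varepsilon)\Big[\frac{s^2+\mu^2}2-h^2\Big].$$
The second step uses $(Z-\mu)_+^2\le2(Z-\mu-h)_+^2+2h^2$. The last bracket is at least $(s^2+\mu^2)/4$. So the infimum is at least $1-8u^2/\varepsilon\ge1/2$, and (5) follows from Lemma 1(iii).

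For equally spaced scores, every $|\mu_i|\le\sqrt3\,s$. So (5) applies with $u\lesssim1/M$, and $r\lesssim1/(\varepsilon M^2)$.

For general scores, let $A=2L\sqrt\varepsilon$. If at least half the types have $|\mu_i|\le As$, then (5) applies with $u\lesssim\operatorname{arsinh}(A)/M$. This is the required bound.

Otherwise, more than half the types lie on edges that have an endpoint with $|\phi|>As$. By Chebyshev's inequality there are at most $2L/A^2$ such edges. One of them carries at least $ML\varepsilon\ge M\sqrt\varepsilon\ge2$ types. An edge has angular length $\pi/2$, so two of these types are within angle $\pi/(M\sqrt\varepsilon)$. Lemma 1(i) and $r<1$ give $r\lesssim1/(\varepsilon M^2)$, which suffices.

**Averages, lower bounds.** Now assume $M\ge2L/\sqrt\varepsilon$, and use edge scales. Suppose the scores have range $B$, and the score difference $D$ of two adjacent types has mean $\Delta>0$. Bernstein's inequality gives
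$$r(p_i,p_{i+1})\gtrsim\frac{\Delta^2}{\mathrm{Var}\,D+B\Delta}. \tag{6}$$

For $\phi(y)=y$, space the means equally over $[0,L-1]$. Then $\Delta\asymp L/M$ and $\mathrm{Var}\,D\lesssim1+\varepsilon L^2$. Also $B\Delta\lesssim L\sqrt\varepsilon\le1+\varepsilon L^2$. So (6) gives the bound for $r_{\rm eq}$. This also gives the bound for $r_{\rm avg}$ when $L\sqrt\varepsilon\le4$.

When $L\sqrt\varepsilon>4$, let $j_0=\lceil\varepsilon^{-1/2}\rceil$ and use the uncentered scores
$$\phi(y)=\Big(\frac L{\max\{L-y,\,j_0\}}\Big)^{1/3}.$$
They run from $1$ to a value $A$ with $L\sqrt\varepsilon/2\le A^3\le L\sqrt\varepsilon$. Consecutive scores have ratio at most $1+\sqrt\varepsilon$, and $\mathbb E_\nu\phi^2\le3$. So a type with attentive mean $\mu\in[1,A]$ has score variance at most $\varepsilon\mu^2+\varepsilon(3+\mu^2)\le5\varepsilon\mu^2$.

Take $\mu_i=e^{iu}$ with $u=(\log A)/(M-1)$. Then $uA\le L\sqrt\varepsilon/(M-1)\le\varepsilon$. Hence $\Delta\asymp u\mu_i$, and both $\mathrm{Var}\,D$ and $B\Delta$ are $\lesssim\varepsilon\mu_i^2$. By (6),
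$$r\gtrsim\frac{u^2}\varepsilon\asymp\frac{\log^2(1+L\sqrt\varepsilon)}{\varepsilon M^2}.\qquad\square$$
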